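\documentclass[reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\V}{\mathbb V}
\newcommand{\A}{\mathcal A}
\newcommand{\tr}{\mathsf t}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[A sharp threshold for no-regret controls]{A sharp threshold for no-regret controls of space-time fractional Sturm--Liouville equations in a star graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{No-regret control, low-regret control, fractional Sturm--Liouville operator, star graph, M\"untz theorem, optimality system}

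\begin{abstract}
We study the no-regret boundary control problem of Mophou, Moutamal and Warma for a Sturm--Liouville equation in a star graph, with fractional orders $\gamma\in(0,1)$ in time and $\alpha\in(0,1)$ in space, and an unknown initial datum. If $2\alpha+\gamma>2$, the controls with finite regret form an infinite dimensional space, and the no-regret control is nonzero for generic targets. If $2\alpha+\gamma\le2$ and the coefficients are Lipschitz, the no-regret control is zero for all data. For $\alpha\le1/2$ the equation is taken in variational form. We obtain a necessary and sufficient optimality system as a strong limit of the low-regret systems. Its multiplier is analytic in time when $2\alpha+\gamma>2$. For Lipschitz coefficients we also show that the distributed multipliers of the low-regret systems blow up for generic targets.
\end{abstract}
\maketitle

\section{Introduction and problem setting}

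Let $N\ge2$, $1\le m\le N$, $0<\alpha,\gamma<1$ and $T,\zeta>0$. On a star graph with edges $(0,b_i)$ joined at $0$, put
\[
\mathbb L^2=\prod_{i=1}^NL^2(0,b_i),\qquad \mathbb Y=L^2((0,T);\mathbb L^2),\qquad \mathbb U=(L^2(0,T))^{N-1}.
\]
This paper is about the cost
\begin{equation}\label{cost}
J(v,y^0)=\|y(v,y^0)-y_d\|_{\mathbb Y}^2+\zeta\|v\|_{\mathbb U}^2,\qquad v=(v^2,\dots,v^N)\in\mathbb U,
\end{equation}
where $y=y(v,y^0)$ solves, for $0<t<T$,
\begin{equation}\label{state}
\left\{\begin{array}{ll}
\mathcal D_t^\gamma y^i+\mathcal D_{b_i^-}^\alpha(\beta^i\D^\alpha y^i)+q^iy^i=f^i&\text{in }(0,b_i),\ i=1,\dots,N,\\[2pt]
I^{1-\alpha}y^i(t,0^+)=I^{1-\alpha}y^j(t,0^+),&i,j=1,\dots,N,\\[2pt]
\sum_{i=1}^N\beta^i(0)\D^\alpha y^i(t,0^+)=0,\\[2pt]
I^{1-\alpha}y^1(t,b_1^-)=0,\\[2pt]
I^{1-\alpha}y^i(t,b_i^-)=v^i(t),&i=2,\dots,m,\\[2pt]
\beta^i(b_i)\D^\alpha y^i(t,b_i^-)=v^i(t),&i=m+1,\dots,N,\\[2pt]
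y(0,\cdot)=y^0.
\end{array}\right.
\end{equation}
The symbols $\mathcal D$ stand for Caputo derivatives, and $I^\nu$, $\D^\nu$ for the left Riemann--Liouville integral and derivative. The coefficients $\beta^i\in C[0,b_i]$ and $q^i\in L^\infty(0,b_i)$ have positive lower bounds. The data $f,y_d\in\mathbb Y$ are known, but $y^0\in\mathbb L^2$ is not. The notion of solution, which needs some care when $\alpha\le1/2$, is given in Section~\ref{sec:graph}.

Following Lions \cite{Li}, the \emph{no-regret control} $u$ and the \emph{low-regret control} $u^\tau$, $\tau>0$, are the minimizers over $\mathbb U$ of
\[
\sup_{y^0\in\mathbb L^2}\big(J(v,y^0)-J(0,y^0)\big)\quad\text{and}\quad
\sup_{y^0\in\mathbb L^2}\big(J(v,y^0)-J(0,y^0)-\tau\|y^0\|^2\big),
\]
respectively. We write $\mathcal U$ for the set of controls for which the first supremum is finite.

Nakoulima, Omrane and Velin \cite{NOV} developed a general theory of these controls, with weak convergence of $u^\tau$ and multipliers in an abstract completion. Problem \eqref{cost}--\eqref{state} was introduced by Mophou, Moutamal and Warma \cite{MMW}. Their main results are the existence and characterization of $u^\tau$, its weak convergence to $u$, and a singular optimality system for $u$. They name the unknown structure of $\mathcal U$ as the main difficulty \cite[Remark 5.4]{MMW}. In particular, they do not decide whether $u$ is ever different from $0$. Recently, Abdelli and Castro \cite{AC} proved strong convergence of low-regret controls for a wave equation. They found a multiplier in the energy space under an observability inequality, and noticed that the no-regret control of their Galerkin discretization vanishes. Spectral results for fractional Sturm--Liouville operators of this type with $\alpha>1/2$ can be found in \cite{CK,To,TKS}.

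We show that the line $2\alpha+\gamma=2$ separates two regimes. Some of the statements use the following hypothesis.

\begin{assumption}\label{Lip}
The $\beta^i$ are Lipschitz. If $\alpha\le1/2$, the $q^i$ are Lipschitz as well.
\end{assumption}

\begin{enumerate}
\item If $2\alpha+\gamma>2$, then $\mathcal U$ is infinite dimensional, even if one acts at a single vertex during an arbitrarily short initial time. For all $y_d$ outside a closed affine subspace of infinite codimension, $u$ does strictly better than the zero control for every $y^0$ (Theorem~\ref{main}).
\item If $2\alpha+\gamma\le2$ and Assumption~\ref{Lip} holds, then $\mathcal U=\{0\}$, so $u=0$ for all $f$, $y_d$, $T$ and $\zeta$. With the same $q^i$, this remains true for generic continuous $\beta^i$ (Theorem~\ref{main}).
\item The controls $u^\tau$ converge strongly to $u$, uniformly on bounded sets of data if $\alpha\ge1/2$. The limit optimality system is necessary and sufficient. Its multiplier lies in $\mathbb U$, and is real analytic on $(0,T)$ if $2\alpha+\gamma>2$ (Theorem~\ref{opt}).
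\item Under Assumption~\ref{Lip}, the distributed multipliers of the low-regret systems tend to infinity in $\mathbb Y$ for generic $y_d$ (Theorem~\ref{blow}). So the uniform bound used in the proof of \cite[Theorem 5.9]{MMW} fails in general, and (3) replaces that passage to the limit.
\end{enumerate}
Generic is meant in the sense of Baire. Strong convergence by itself is a general property of quadratic penalization, as in \cite{AC}. The new points are the threshold, the analyticity and the blow-up.

We reduce the description of $\mathcal U$ to a moment problem, in the tradition of Fattorini and Russell \cite{FR}. Micu and Zuazua \cite{MZ} used M\"untz's theorem in this way to find a threshold for the null controllability of space-fractional heat equations. Our moment functions are correlations of two Mittag-Leffler functions on a finite interval, and we prove a M\"untz theorem for them with exponent $1/(2-\gamma)$. For single Mittag-Leffler functions on the half-line, this exponent appears in the work of Dzhrbashyan \cite{Dz} and of Akopyan and Khachatryan \cite{AK}. The analyticity statement is modelled on the theorem of Clarkson and Erd\H os \cite{CE}. We also need to know that high eigenfunctions are detected at the end points of an edge. Since the operator is nonlocal, we prove this with multipliers of Rellich--Pohozaev type.

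Section~\ref{sec:pre} collects the tools. Section~\ref{sec:muntz} contains the M\"untz theorem, and Section~\ref{sec:edge} treats a single edge. In Section~\ref{sec:graph} we turn to the graph. The results on the control problem are proved in Section~\ref{sec:control}, and Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

Function spaces are real. When a complex parameter occurs, they are complexified and forms are extended bilinearly. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for scalar products and norms of $L^2$ type, and $*$ for convolution on $(0,t)$.

For $\nu>0$ let $\omega_\nu(x)=x^{\nu-1}/\Gamma(\nu)$ and $I^\nu w=\omega_\nu*w$. On $L^2(0,b)$ the operator $I^\nu$ is compact and injective with dense range. Its adjoint is the right integral $I^\nu_{b^-}$, and $I^\nu I^{\nu'}=I^{\nu+\nu'}$. As in \cite{MMW}, $H^\alpha_{0^+}(0,b)$ is the space of those $\rho\in L^2(0,b)$ which have the form
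\[
\rho=c\,\omega_\alpha+I^\alpha w,\qquad c\in\R,\quad w\in L^2(0,b).
\]
It is a Hilbert space with norm $(c^2+\|w\|^2)^{1/2}$, and it embeds compactly in $L^2(0,b)$. We have $\D^\alpha\rho=w$, and the traces are
\[
\tr_0\rho:=I^{1-\alpha}\rho(0^+)=c,\qquad \tr_b\rho:=I^{1-\alpha}\rho(b^-)=c+\int_0^bw\,dx.
\]
If $\alpha\le1/2$, then $\omega_\alpha\notin L^2(0,b)$, so $\tr_0\rho=0$ for every $\rho$.

\begin{lemma}\label{known}
The following assertions hold on $(0,b)$.
\begin{enumerate}
\item[(a)] \cite{Do,TG} The $n$-th singular value of $I^\alpha$ lies between two positive multiples of $n^{-\alpha}$.
\item[(b)] \cite{GLY} If $1/2<\alpha<1$, then $I^\alpha$ is an isomorphism from $L^2$ onto the subspace of the Sobolev space $W^{\alpha,2}$ formed by the functions vanishing at $0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{comm}
Let $X(x)=e^{\sigma x}-X_0$ with $\sigma,X_0\in\R$. There are compact operators $E_1,E_2$ on $L^2(0,b)$ such that, for $\psi\in L^2(0,b)$ and $\Psi=I^\alpha\psi$,
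\[
I^\alpha(X\psi)=X\Psi+I^1(-\alpha X'\Psi+E_1\Psi),\qquad I^\alpha(X'\psi)=X'\Psi+E_2\Psi .
\]
\end{lemma}

\begin{proof}
Expanding $e^{-\sigma(x-y)}$ in the kernel gives
\[
I^\alpha(e^{\sigma x}\psi)=e^{\sigma x}\Psi+E\Psi,\qquad E=e^{\sigma x}\sum_{j\ge1}\binom{-\alpha}{j}\sigma^jI^j.
\]
The series converges in norm because $\|I^j\|\le b^j/j!$. Take $E_2=\sigma E$. Since $E\Psi(0)=0$, differentiating $E\Psi$ gives the first formula with $E_1=\sigma E+e^{\sigma x}\sum_{j\ge2}\binom{-\alpha}{j}\sigma^jI^{j-1}$.
\end{proof}

Let $E_{\gamma,\nu}(z)=\sum_{n\ge0}z^n/\Gamma(\gamma n+\nu)$ be the Mittag-Leffler function, and set
\[
e_\lambda(t)=E_{\gamma,1}(-\lambda t^\gamma),\qquad k_\lambda(t)=t^{\gamma-1}E_{\gamma,\gamma}(-\lambda t^\gamma).
\]

\begin{lemma}[\cite{GKMR,Po}]\label{ML}
The following assertions hold.
\begin{enumerate}
\item[(a)] Let $\nu\in\{1,\gamma\}$. Then $E_{\gamma,\nu}(z)-\gamma^{-1}z^{(1-\nu)/\gamma}\exp(z^{1/\gamma})$ is bounded for $|\arg z|\le3\gamma\pi/4$, and $E_{\gamma,\nu}$ is bounded in the rest of the plane.
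\item[(b)] For $\lambda>0$, the Laplace transforms of $e_\lambda$ and $k_\lambda$ are $p^{\gamma-1}/(p^\gamma+\lambda)$ and $1/(p^\gamma+\lambda)$. Moreover, $\lambda k_\lambda=-e_\lambda'$ is positive with integral $1$ over $(0,\infty)$, and
\[
e_\lambda(t)=\int_0^\infty e^{-rt}\varrho_\lambda(r)\,dr,\qquad
\varrho_\lambda(r)=\frac{\sin\gamma\pi}{\pi}\,\frac{\lambda r^{\gamma-1}}{r^{2\gamma}+2\lambda r^\gamma\cos\gamma\pi+\lambda^2}.
\]
\end{enumerate}
\end{lemma}

The moment functions of the control problem will be
\begin{equation}\label{g}
g_\lambda(s)=\int_s^Tk_\lambda(t-s)e_\lambda(t)\,dt,\qquad 0<s<T.
\end{equation}
For $\lambda>0$ we split $g_\lambda=g_\lambda^+-g_\lambda^-$, where
\[
g_\lambda^+(s)=\int_0^\infty k_\lambda(t)e_\lambda(t+s)\,dt,\qquad g_\lambda^-(s)=\int_T^\infty k_\lambda(t-s)e_\lambda(t)\,dt.
\]
Both $e_\lambda$ and $k_\lambda$ are Laplace transforms of positive functions. Hence $g^+_\lambda$ and $g_\lambda^-$ are holomorphic in the half-planes below, with
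\begin{equation}\label{gpm}
|\lambda g_\lambda^+(s)|\le e_\lambda(\Re s)\quad(\Re s>0),\qquad |\lambda g_\lambda^-(s)|\le e_\lambda(T)\quad(\Re s<T).
\end{equation}

\begin{definition}
For $1/2<\kappa<1$ let $\Sigma_\kappa=\{z\ne0:|\arg z|<\pi/(2\kappa)\}$. We denote by $\mathcal P_\kappa$ the class of holomorphic functions on $\Sigma_\kappa$, scalar or vector valued, that are bounded by $C(1+|z|)^k$ for some $C$ and $k$.
\end{definition}

\begin{remark}\label{Bl}
Let $\Lambda\subset[\lambda_0,\infty)$ be countable, with $\lambda_0>0$. If $\sum_{\Lambda}\lambda^{-\kappa}=\infty$, a function in $\mathcal P_\kappa$ that vanishes on $\Lambda$ is zero. To see this, divide it by a power of $1+z^\kappa$ and apply Blaschke's theorem in the half-plane of the variable $z^\kappa$. If the sum is finite, the product
\begin{equation}\label{B}
B(z)=\prod_{\lambda\in\Lambda}\frac{\lambda^\kappa-z^\kappa}{\lambda^\kappa+z^\kappa}
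\end{equation}
converges, vanishes exactly on $\Lambda$, and satisfies $|B|\le1$ in $\Sigma_\kappa$. It is holomorphic across the two boundary rays, where $|B|=1$.
\end{remark}

\section{A M\"untz theorem in the time variable}\label{sec:muntz}

In this section $\kappa=1/(2-\gamma)$. Thus $\Sigma_\kappa$ has half-angle $\theta=\pi-\gamma\pi/2$, and $\gamma\kappa<1$.

\begin{lemma}\label{transform}
For $v\in L^2(0,T)$, the entire function $F_v(\lambda)=\int_0^Tv(s)g_\lambda(s)\,ds$ belongs to $\mathcal P_\kappa$. If $F_v\equiv0$, then $v=0$.
\end{lemma}

\begin{proof}
If $\lambda\in\Sigma_\kappa$, then $|\arg(-\lambda t^\gamma)|>\gamma\pi/2$. By Lemma~\ref{ML}(a), $|e_\lambda(t)|\le C$ and $|k_\lambda(t)|\le Ct^{\gamma-1}(1+|\lambda|)^{1/\gamma}$ on $(0,T)$. This proves the first claim.

For $\lambda=-\mu^\gamma$ with $\mu\ge1$, the same lemma gives
\[
e_\lambda(t)=\gamma^{-1}e^{\mu t}+O(1),\qquad k_\lambda(t)=\gamma^{-1}\mu^{1-\gamma}e^{\mu t}+O(t^{\gamma-1}).
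\]
Therefore $g_\lambda(s)=(2\gamma^2\mu^\gamma)^{-1}e^{\mu(2T-s)}+O(e^{\mu T})$ uniformly in $s$. If $F_v\equiv0$, then $\Psi(\mu)=\int_0^Tv(s)e^{\mu(T-s)}ds$ is $O(\mu^\gamma)$ as $\mu\to+\infty$. The function $\Psi$ is entire of exponential type and is bounded for $\Re\mu\le0$. The Phragm\'en--Lindel\"of principle in the two remaining quadrants gives $|\Psi(\mu)|\le C(1+|\mu|)^\gamma$ everywhere. So $\Psi$ is constant. It tends to $0$ at $-\infty$, hence $\Psi\equiv0$ and $v=0$.
\end{proof}

\begin{theorem}\label{muntz}
Let $\Lambda\subset[\lambda_0,\infty)$ be countable, with $\lambda_0>0$.
\begin{enumerate}
\item[(a)] If $\sum_\Lambda\lambda^{-1/(2-\gamma)}=\infty$, then $(g_\lambda)_{\lambda\in\Lambda}$ is complete in $L^2(0,T)$.
\item[(b)] If the sum is finite and $0<\varepsilon<T$, then the closed span of $(g_\lambda)_{\lambda\in\Lambda}$ in $L^2(0,\varepsilon)$ consists of real analytic functions on $(0,\varepsilon)$, and has infinite codimension.
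\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{transform} and Remark~\ref{Bl}. For (b), fix an integer $j\ge2/\gamma$. To a finitely supported real family $c=(c_\lambda)_{\lambda\in\Lambda}$ we associate
\[
R(z)=\sum_\lambda\frac{c_\lambda}{\lambda-z},\qquad \widetilde R(p)=R(-p^\gamma)\quad(|\arg p|<\pi),\qquad G_c^\pm=\sum_\lambda c_\lambda g_\lambda^\pm .
\]
Let $\mathcal C$ be the space of those $c$ for which $R(z)=O(z^j)$ at $0$. It has codimension at most $j$, and we give it the Hilbertian norm
\[
\|c\|_*^2=\int_0^\infty|\widetilde R(i\xi)|^2\frac{d\xi}{\xi^2}=\frac1\gamma\int_0^\infty|R(re^{\pm i\theta})|^2r^{-1/\gamma}\frac{dr}r .
\]
Constants $C$ below do not depend on $c\in\mathcal C$.

\textbf{Step 1.} We claim that
\begin{equation}\label{Rbound}
|\widetilde R(p)|\le C\|c\|_*|p|^2\exp(C|p|^{\gamma\kappa})\qquad\text{if }|\arg p|\in\{\pi/4,\,2\pi/3,\,3\pi/4\}.
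\end{equation}
Let $B$ be given by \eqref{B}. The function $R(e^w)B(e^w)e^{-w/(2\gamma)}$ is holomorphic in the strip $|\Im w|\le\theta$, and $R(e^w)e^{-w/(2\gamma)}$ is holomorphic in the strip $\theta\le\Im w\le2\pi-\theta$. Both decay exponentially as $\Re w\to\pm\infty$, and both have $L^2$ norm $\sqrt\gamma\|c\|_*$ on each boundary line. By Cauchy's formula and the Cauchy--Schwarz inequality, they are bounded by $C\|c\|_*d^{-1/2}$ at distance $d$ from the boundary.

If $z\in\Sigma_\kappa$ and either $|\arg z|\ge\pi/4$ or $|z|\le\lambda_0/2$, then $|\lambda^\kappa-z^\kappa|\ge\lambda^\kappa/C$ for $\lambda\in\Lambda$. Hence
\[
|B(z)|^{-2}=\prod_\lambda\Big(1+\frac{4\lambda^\kappa\Re z^\kappa}{|\lambda^\kappa-z^\kappa|^2}\Big)\le\exp(C|z|^\kappa).
\]
It follows that, for $|\vartheta|\le\pi$,
\begin{equation}\label{Rb2}
|R(re^{i\vartheta})|\le C\|c\|_*\,r^{1/(2\gamma)}e^{Cr^\kappa}\big||\vartheta|-\theta\big|^{-1/2}\quad\text{if }|\vartheta|\ge\pi/4\text{ or }r\le\lambda_0/2.
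\end{equation}
The right side is integrable over the circle $r=\lambda_0/2$. Cauchy's formula for $R(z)/z^j$ then gives $|R(z)|\le C\|c\|_*|z|^j$ for $|z|\le\lambda_0/4$, which proves \eqref{Rbound} for small $p$. For the other $p$, use \eqref{Rb2}: the angle $|\arg(-p^\gamma)|=\pi-\gamma|\arg p|$ exceeds $\pi/4$ and differs from $\theta$.

\textbf{Step 2.} We show that
\begin{equation}\label{equiv}
C^{-1}\|c\|_*\le\|G_c^+\|_{L^2(0,\infty)}\le C\|c\|_* .
\end{equation}
Put $a=\gamma\pi/2$. Lemma~\ref{ML}(b) and Fourier inversion give
\[
g_\lambda^+(s)=\frac1{2\pi}\int_\R\frac{e^{i\xi s}(i\xi)^{\gamma-1}}{|\lambda+(i\xi)^\gamma|^2}\,d\xi
=\frac1\pi\int_0^\infty\frac{\xi^{\gamma-1}\sin(\xi s+a)}{|\lambda+(i\xi)^\gamma|^2}\,d\xi .
\]
To justify this, replace $e_\lambda(t)$ by $e^{-\delta t}e_\lambda(t)$ and let $\delta\downarrow0$. The integrands are dominated by a multiple of $|\xi|^{\gamma-1}(1+|\xi|^\gamma)^{-2}$. Now set
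\[
\Phi(\xi)=\frac{\widetilde R(-i\xi)-\widetilde R(i\xi)}{2i\xi}.
\]
For $\xi>0$ we have $\Phi(\xi)=-\xi^{-1}\Im\widetilde R(i\xi)=\sin a\sum c_\lambda\xi^{\gamma-1}|\lambda+(i\xi)^\gamma|^{-2}$. So $\Phi\in L^1\cap L^2(0,\infty)$ and
\begin{equation}\label{Gplus}
G_c^+(s)=\frac1\pi\int_0^\infty\Phi(\xi)\big(\cos\xi s+\cot a\,\sin\xi s\big)\,d\xi .
\end{equation}
The cosine and sine transforms of $\Phi$ both have squared norm $\frac\pi2\|\Phi\|^2$. Their scalar product is
\[
\lim_{\delta\downarrow0}\frac12\Im\int_0^\infty e^{-\delta s}\Big(\int_0^\infty\Phi(\xi)e^{i\xi s}d\xi\Big)^2ds=\frac12\int_0^\infty\!\!\int_0^\infty\frac{\Phi(\xi)\Phi(\xi')}{\xi+\xi'}\,d\xi\,d\xi',
\]
where Hilbert's inequality justifies the limit. The double integral is the squared norm of the Laplace transform of $\Phi$, so it is nonnegative. Since $\cot a>0$, the norms of $G_c^+$ and $\Phi$ are comparable.

Finally, Cauchy's theorem in $\Re p>0$ gives $\int_\R\widetilde R(i\xi)^2\xi^{-2}d\xi=0$. The real and imaginary parts of $\widetilde R(i\xi)/\xi$ therefore have equal norms on $(0,\infty)$. Thus $\|\Phi\|^2=\frac12\|c\|_*^2$, and \eqref{equiv} follows.

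\textbf{Step 3.} Let $\Delta=\{s\neq0:|\arg s|<\pi/8\}$. We prove that, for every $\delta>0$,
\begin{align}
|G_c^+(s)|&\le C_\delta\|c\|_*|s|^{-2}&&(s\in\Delta,\ |s|\ge\delta),\label{b1}\\
|G_c^-(s)|&\le C_\delta\|c\|_*&&(T-s\in\Delta,\ |T-s|\ge\delta).\label{b2}
\end{align}
The function $\Phi$ is holomorphic for $|\arg\xi|\le\pi/4$, bounded near $0$, and $O(|\xi|^{-1-\gamma})$ at infinity. Write \eqref{Gplus} in terms of $e^{\pm i\xi s}$ and rotate the two integrals to $\arg\xi=\pm\pi/4$. The resulting formula extends to $s\in\Delta$. By \eqref{Rbound},
\[
|G_c^+(s)|\le C\|c\|_*\int_0^\infty r\exp\big(Cr^{\gamma\kappa}-r|s|\sin(\pi/8)\big)\,dr .
\]
This gives \eqref{b1}, because $\gamma\kappa<1$.

Let $\Gamma_1=\{|\arg p|=3\pi/4\}$ and $\Gamma_2=\{|\arg p|=2\pi/3\}$, both oriented upwards. Represent $e_\lambda(t)$ by Laplace inversion on $\Gamma_1$, and $k_\lambda(t-s)$ by Laplace inversion on $\Gamma_2$. Partial fractions and integration over $t>T$ give, for $s<T$,
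\[
G_c^-(s)=\frac1{4\pi^2}\int_{\Gamma_1}\int_{\Gamma_2}\frac{e^{p_1T+p_2(T-s)}}{p_1+p_2}\,p_1^{\gamma-1}\,\frac{\widetilde R(p_1)-\widetilde R(p_2)}{p_2^\gamma-p_1^\gamma}\,dp_2\,dp_1 .
\]
Write $r_l=|p_l|$. On these contours $-\Re(p_1+p_2)\ge(r_1+r_2)/2$ and $|p_2^\gamma-p_1^\gamma|\ge(r_1+r_2)^\gamma/C$. By \eqref{Rbound}, for $T-s\in\Delta$ the integrand is at most
\[
C\|c\|_*\,r_1^{\gamma-1}(r_1+r_2)^{1-\gamma}\exp\Big(Cr_1^{\gamma\kappa}+Cr_2^{\gamma\kappa}-\frac{Tr_1+|T-s|r_2}{C}\Big).
\]
These bounds justify the use of Fubini's theorem and the extension to complex $s$, and they prove \eqref{b2}.

\textbf{Step 4.} Let $\widehat{\mathcal C}$ be the completion of $\mathcal C$. The maps $c\mapsto G_c^\pm$ extend to $\widehat{\mathcal C}$. Their values are holomorphic in $\Delta$ and $T-\Delta$ respectively, and \eqref{equiv}, \eqref{b1}, \eqref{b2} persist. By Montel's theorem and the decay in \eqref{b1}, the maps $c\mapsto G_c^+\in L^2(\varepsilon,\infty)$ and $c\mapsto G_c^-\in L^2(0,\varepsilon)$ are compact. Also,
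\[
\|c\|_*\le C\big(\|G_c^+-G_c^-\|_{L^2(0,\varepsilon)}+\|G_c^-\|_{L^2(0,\varepsilon)}+\|G_c^+\|_{L^2(\varepsilon,\infty)}\big).
\]
Thus the bounded operator $c\mapsto G_c^+-G_c^-\in L^2(0,\varepsilon)$ is bounded below up to compact terms, and so has closed range. This range consists of functions analytic on $(0,\varepsilon)$.

Since $\mathcal C$ has finite codimension, the closed span of the $g_\lambda$ is the sum of this range and the span of finitely many $g_\lambda$, which are analytic as well. The closed span therefore contains no nonzero function supported in $(0,\varepsilon/2)$, so its codimension is infinite.
\end{proof}

\section{The eigenvalue problem in a single edge}\label{sec:edge}

We drop the index of the edge, and put
\[
\mathcal E(\rho,\phi)=\int_0^b\big(\beta\,\D^\alpha\rho\,\D^\alpha\phi+q\rho\phi\big)dx,\qquad V^0=\ker\tr_0=I^\alpha(L^2),\qquad V^b=\ker\tr_b .
\]

\begin{proposition}\label{edge}
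Under Assumption~\ref{Lip} there is $\lambda_*$ with the following property. Let $\lambda>\lambda_*$ and $\rho\in V^0\cap V^b$. Then $\rho=0$ in each of these cases:
\begin{enumerate}
\item[(a)] $\mathcal E(\rho,\phi)=\lambda(\rho,\phi)$ for all $\phi\in V^0$;
\item[(b)] $\alpha>1/2$ and $\mathcal E(\rho,\phi)=\lambda(\rho,\phi)$ for all $\phi\in V^b$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that there are nonzero solutions along an increasing sequence $\lambda\to\infty$. All limits are taken along this sequence. Put $w=\D^\alpha\rho$ and $W=I^1w=I^{1-\alpha}\rho$. Then $W(0)=W(b)=0$ and
\begin{equation}\label{energy}
\int_0^b\beta w^2=\int_0^b(\lambda-q)\rho^2.
\end{equation}
Fix $\sigma>\|\beta'\|_\infty/(2\alpha\min\beta)$. Steps 1--3 treat case (a), and Steps 4--5 treat case (b).

\textbf{Step 1.} Let $X=e^{\sigma x}-1$, $U=I^1\rho=I^\alpha W$ and $Z=U-U(b)$. Normalize so that $\|W\|^2+\lambda\|U\|^2=1$. The equation reads
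\begin{equation}\label{ea}
(\beta W',\psi)=\lambda(Z',I^\alpha\psi)-(q\rho,I^\alpha\psi),\qquad\psi\in L^2(0,b).
\end{equation}
We claim that
\begin{equation}\label{small}
\lambda U(b)^2\le C\|W\|^2+o(1),\qquad |(q\rho,I^1\chi)|\le o(\sqrt\lambda)\|\chi\|,\qquad(q\rho,XZ)=o(1),
\end{equation}
uniformly in $\chi\in L^2(0,b)$. Note that the first estimate implies $\|Z\|=O(\lambda^{-1/2})$. The choice $\psi=W$ gives
\[
\lambda U(b)^2=2(q\rho,U)-\int_0^b\beta'W^2.
\]

Let $\alpha>1/2$. Extend $W$ by zero. Then $\omega_\alpha*W'$ has Fourier transform $(i\xi)^{1-\alpha}\widehat W$, so $\|\rho\|\le\|w\|^{1-\alpha}\|W\|^\alpha$. With \eqref{energy} this gives $\|\rho\|\le C\lambda^{(1-\alpha)/(2\alpha)}=o(\sqrt\lambda)$, and \eqref{small} follows from the Cauchy--Schwarz inequality.

If $\alpha\le1/2$, then $q$ is Lipschitz, and \eqref{small} follows from
\[
2(q\rho,U)=q(b)U(b)^2-\int_0^b q'U^2,\quad (q\rho,I^1\chi)=-(Z,(qI^1\chi)'),\quad 2(q\rho,XZ)=-\int_0^b(qX)'Z^2 .
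\]

\textbf{Step 2.} Take $\psi=I^1\chi$ in \eqref{ea} and integrate by parts on both sides, using $W(b)=Z(b)=0$. We get
\begin{equation}\label{eb}
(\beta W,\chi)+(\beta'W,I^1\chi)=\lambda(Z,I^\alpha\chi)+o(\sqrt\lambda)\|I^\alpha\chi\| .
\end{equation}
Fix $\chi$ and divide by $\sqrt\lambda$. Since $I^\alpha$ has dense range, $\sqrt\lambda Z\rightharpoonup0$ in $L^2$. Since $I^\alpha W=U\to0$ and $I^\alpha$ is injective, also $W\rightharpoonup0$.

Now take $\chi=X'W$ in \eqref{eb}. Then $I^1\chi\to0$. By Lemma~\ref{comm}, $I^\alpha\chi=X'Z+U(b)X'+E_2U$, and $\sqrt\lambda\,(U(b)X'+E_2U)$ stays in a compact subset of $L^2$. Hence
\begin{equation}\label{ec}
\int_0^b\beta X'W^2=\lambda\int_0^b X'Z^2+o(1).
\end{equation}

\textbf{Step 3.} Take $\psi=XW$ in \eqref{ea}. By Lemma~\ref{comm} and $X(0)=0$,
\[
I^\alpha\psi=XZ+I^1(-\alpha X'Z+\chi_\lambda),\qquad\chi_\lambda=(1-\alpha)U(b)X'+E_1U,
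\]
and $\sqrt\lambda\chi_\lambda$ stays in a compact set. Integration by parts and \eqref{small} give
\[
-\frac12\int_0^b(\beta X)'W^2=\Big(\alpha-\frac12\Big)\lambda\int_0^b X'Z^2+o(1).
\]
With \eqref{ec} this becomes $\int_0^b(2\alpha\beta X'+\beta'X)W^2=o(1)$. The weight has a positive lower bound, so $\|W\|\to0$. Then \eqref{ec} and \eqref{small} give $\lambda\|Z\|^2\to0$ and $\lambda U(b)^2\to0$. This contradicts the normalization.

\textbf{Step 4.} In case (b), normalize so that $\|\rho\|=1$. The functions $\rho$ are orthonormal, so $\rho\rightharpoonup0$. Let $h=(\lambda-q)\rho$. Testing with $I^\alpha\psi-(\int_0^b\psi)\omega_\alpha\in V^b$ gives
\begin{equation}\label{ed}
(\beta w,\psi)=(h,I^\alpha\psi)-(h,\omega_\alpha)\int_0^b\psi,\qquad\psi\in L^2(0,b).
\end{equation}
Equivalently, $\beta w=I^\alpha_{b^-}h-(I^\alpha_{b^-}h)(0)$. Multiplication by $1/\beta$ is bounded on $W^{\alpha,2}$. By Lemma~\ref{known}(b) and its mirror image, $w=I^\alpha h_1$ with $\|h_1\|\le C\|h\|\le C\lambda$. Thus $\rho\in H^1(0,b)$, $\rho(0)=0$ and $\rho'=I^{2\alpha-1}h_1$. By \eqref{energy} we have $w/\lambda\to0$, so $h_1/\lambda\rightharpoonup0$. Compactness of $I^{2\alpha-1}$ gives $\|\rho'\|=o(\lambda)$.

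\textbf{Step 5.} Now let $X=e^{-\sigma x}-e^{-\sigma b}$. We claim that
\begin{equation}\label{ee}
\frac12\int_0^b(\beta X'-\beta'X)w^2=\big(h,(X\rho)'-\alpha X'\rho+E_1\rho\big).
\end{equation}
Indeed, for any $h\in L^2$, \eqref{ed} defines $w$ and $\rho=I^\alpha w$, and by Step 4 the map $h\mapsto(w,\rho)\in L^2\times H^1$ is continuous. So it suffices to prove \eqref{ee} for $h\in C_c^\infty(0,b)$. Then $w$ is Lipschitz and $Xw$ vanishes at both end points. Hence $\psi=(Xw)'$ has mean zero and $I^\alpha\psi=(I^\alpha(Xw))'$. Now \eqref{ee} follows from \eqref{ed} and Lemma~\ref{comm}.

For our sequence, the right side of \eqref{ee} equals $(\frac12-\alpha)\lambda\int_0^b X'\rho^2+o(\lambda)$. Next take $\psi=X'w$ in \eqref{ed}. Since $\int_0^b X'w=-\int_0^b X''I^{1-\alpha}\rho\to0$ and $E_2\rho\to0$, we obtain
\[
\int_0^b\beta X'w^2=\lambda\int_0^b X'\rho^2+o(\lambda).
\]
Together these give $\int_0^b(2\alpha\beta X'-\beta'X)w^2=o(\lambda)$. The weight has a negative upper bound, so $\|w\|^2=o(\lambda)$. This contradicts \eqref{energy}.
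\end{proof}

\section{The state equation on general star graphs}\label{sec:graph}

\subsection{Representation of the state}

We attach an index $i$ to the objects of Section~\ref{sec:edge}, and set
\[
\mathbb W=\Big\{\rho\in\prod_{i=1}^NH^\alpha_{0^+}(0,b_i):\tr_0\rho^1=\dots=\tr_0\rho^N\Big\},\qquad\V=\{\rho\in\mathbb W:\tr_{b_i}\rho^i=0,\ i\le m\}.
\]
Let $\mathbb H$ be the closure of $\V$ in $\mathbb L^2$, and $P$ the orthogonal projection onto $\mathbb H$. The trace $\tr_b$ is integration against $(b-x)^{-\alpha}/\Gamma(1-\alpha)$, so it is $L^2$-continuous exactly when $\alpha<1/2$. Hence $\mathbb H=\mathbb L^2$ if $\alpha\ge1/2$, and $\mathbb H=\{\rho\in\mathbb L^2:\tr_{b_i}\rho^i=0,\ i\le m\}$ if $\alpha<1/2$.

The coercive form $\mathbb F(\rho,\phi)=\sum_i\mathcal E_i(\rho^i,\phi^i)$ on $\V$ defines a positive self-adjoint operator $\A$ in $\mathbb H$ with compact resolvent. Let $(\varphi_n)$ be an orthonormal basis of eigenfunctions, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. Then
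\begin{equation}\label{weyl}
C^{-1}n^{2\alpha}\le\lambda_n\le Cn^{2\alpha}.
\end{equation}
Indeed, on $V_i^0$ the Rayleigh quotient is comparable to $\|w\|^2/\|I^\alpha w\|^2$, so Lemma~\ref{known}(a) applies. By the min-max principle, changing the form domain by finitely many dimensions only shifts the index. The same bounds hold for the eigenvalues of $\mathcal E_i$ on $V_i^0$ and on $V_i^0\cap V_i^b$.

For $\xi=(\xi^2,\dots,\xi^N)\in\R^{N-1}$, put $\xi^1=0$. By the Lax--Milgram lemma there is a unique $L\xi\in\mathbb W$ with
\[
\tr_{b_i}(L\xi)^i=\xi^i\quad(i\le m),\qquad\mathbb F(L\xi,\phi)=\sum_{i>m}\xi^i\,\tr_{b_i}\phi^i\quad(\phi\in\V).
\]
The map $L:\R^{N-1}\to\mathbb L^2$ is injective. We set $d_n=L^*\varphi_n\in\R^{N-1}$, so that $\sum|d_n|^2<\infty$.

\begin{definition}\label{sol}
The solution of \eqref{state} is $y(v,y^0)=y(0,0)+Sv+My^0$, where
\begin{gather*}
y(0,0)=\sum_n\big(k_{\lambda_n}*(f,\varphi_n)\big)\varphi_n,\qquad My^0=\sum_n(y^0,\varphi_n)e_{\lambda_n}\varphi_n,\\
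Sv=(1-P)Lv+\sum_n\big(\lambda_nk_{\lambda_n}*(d_n\cdot v)\big)\varphi_n .
\end{gather*}
\end{definition}

\begin{remark}
For $\alpha>1/2$ this is the very-weak solution of \cite[Section 4.2]{MMW}. Indeed, for $\phi\in D(\A)$, fractional integration by parts gives
\begin{equation}\label{green}
(L\xi,\A\phi)=\sum_{i>m}\xi^i\,\tr_{b_i}\phi^i-\sum_{i=2}^m\xi^i\,(\beta^i\D^\alpha\phi^i)(b_i).
\end{equation}
With right Riemann--Liouville operators in time, the very-weak formulation is therefore
\[
\int_0^T(y,\D_T^\gamma\phi+\A\phi)\,dt=\int_0^T\big[(f,\phi)+(Lv,\A\phi)\big]dt+(y^0,I_T^{1-\gamma}\phi(0)).
\]
Testing with $\phi(s)=\varphi_n\int_s^Tk_{\lambda_n}(t-s)\chi(t)\,dt$, $\chi\in L^2(0,T)$, yields the series above.

For $\alpha\le1/2$ we use the same variational identity. All traces $\tr_0$ then vanish, so it imposes no flux condition at the centre. For $\alpha<1/2$ it determines only $Py$, and the term $(1-P)Lv$ is forced by the Dirichlet conditions. That term does not affect $\mathcal U$.
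\end{remark}

\begin{lemma}\label{S}
The operators $M:\mathbb L^2\to\mathbb Y$ and $S:\mathbb U\to\mathbb Y$ are bounded. The operator $S$ is injective, and is compact if $\alpha\ge1/2$. Moreover,
\begin{equation}\label{Sstar}
S^*(e_\lambda\chi)=\lambda g_\lambda L^*\chi\qquad\text{for }\chi\in\ker(\A-\lambda).
\end{equation}
\end{lemma}

\begin{proof}
The bound for $M$ follows from $0<e_\lambda\le1$. Convolution with $\lambda k_\lambda$ is a compact contraction of $L^2(0,T)$. Since $\sum|d_n|^2<\infty$, the series in $S$ converges in operator norm. If $Sv=0$, the identity $I^\gamma\psi=(1+\lambda I^\gamma)(k_\lambda*\psi)$ shows that $d_n\cdot v=0$ for all $n$. So $PLv=(1-P)Lv=0$, and $v=0$. Formula \eqref{Sstar} follows from Fubini's theorem.
\end{proof}

\subsection{A uniqueness property of the boundary spectral data}

Each eigenfunction will give one scalar condition on $N-1$ controls. The next result separates the controls.

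\begin{proposition}\label{unique}
Let Assumption~\ref{Lip} hold, and let $1/2<\kappa<1$ with $2\alpha\kappa\le1$. If $F=(F^2,\dots,F^N)\in\mathcal P_\kappa$ satisfies $d_n\cdot F(\lambda_n)=0$ for all $n$, then $F\equiv0$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} Define the $\mathbb W$-valued function
\[
Y(\lambda)=LF(\lambda)+\lambda(\A-\lambda)^{-1}PLF(\lambda).
\]
By hypothesis its residues at the eigenvalues vanish, so $Y$ is holomorphic in $\Sigma_\kappa$. With $F^1=0$, it satisfies
\begin{equation}\label{Y}
\tr_{b_i}Y^i=F^i\quad(i\le m),\qquad\mathbb F(Y,\phi)-\lambda(Y,\phi)=\sum_{i>m}F^i\,\tr_{b_i}\phi^i\quad(\phi\in\V).
\end{equation}
Since $\V=D(\A^{1/2})$, the spectral theorem gives, for some $k$,
\[
\|Y(\lambda)\|_{\mathbb W}\le\frac{C(1+|\lambda|)^k}{\min\{1,\operatorname{dist}(\lambda,[\lambda_1,\infty))\}}.
\]
Let $\delta=\min\{1,\lambda_1/2\}$ and $x\ge\lambda_1$. On the circle $|\lambda-x|=\delta$ we have $|(\lambda-x)^2-\delta^2|=2\delta|\Im\lambda|$. The maximum principle for $((\lambda-x)^2-\delta^2)Y(\lambda)$ gives $\|Y(\lambda)\|_{\mathbb W}\le C(1+x)^k$ for $|\lambda-x|\le\delta/2$. Hence $Y\in\mathcal P_\kappa$.

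\textbf{Step 2.} We use the uncontrolled edge to show that $\tr_0Y^1\equiv0$. This is automatic if $\alpha\le1/2$, so let $\alpha>1/2$. Let $(\mu,\rho)$ be an eigenpair of $\mathcal E_1$ on $V_1^0\cap V_1^b$ with $\mu>\lambda_*$. There is a number $\nu(\rho)$ such that
\[
\mathcal E_1(\rho,\phi)-\mu(\rho,\phi)=\nu(\rho)\,\tr_0\phi,\qquad\phi\in V_1^b.
\]
By Proposition~\ref{edge}(b), the linear form $\nu$ is injective on the eigenspace. In particular, $\mu$ is simple.

Take $\phi=Y^1(\mu)$. The left side vanishes, by \eqref{Y} tested with $(\rho,0,\dots,0)\in\V$. Thus $\tr_0Y^1(\mu)=0$. These eigenvalues are simple and grow like $n^{2\alpha}$, so $\sum\mu^{-\kappa}=\infty$. By Remark~\ref{Bl}, $\tr_0Y^1\equiv0$. Therefore $Y^i(\lambda)\in V_i^0$ for every $i$.

\textbf{Step 3.} Fix $i\ge2$. By \eqref{Y} there is a scalar function $\nu_i$ such that
\[
\mathcal E_i(Y^i(\lambda),\phi)-\lambda(Y^i(\lambda),\phi)=\nu_i(\lambda)\,\tr_{b_i}\phi,\qquad\phi\in V_i^0,
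\]
and $\nu_i=F^i$ if $i>m$. Fixing one $\phi$ with $\tr_{b_i}\phi=1$ shows that $\nu_i\in\mathcal P_\kappa$.

Let $(\mu,\rho)$ be an eigenpair of $\mathcal E_i$ on $V_i^0$ with $\mu$ large. By Proposition~\ref{edge}(a), $\tr_{b_i}\rho\ne0$, and so $\mu$ is simple. Taking $\lambda=\mu$ and $\phi=\rho$ gives $\nu_i(\mu)=0$. As before, $\nu_i\equiv0$. This settles the case $i>m$. If $i\le m$, we deduce that $Y^i(\lambda)=0$ for nonreal $\lambda$, whence $F^i=\tr_{b_i}Y^i\equiv0$.
\end{proof}

\section{No-regret controls and optimality conditions in a general star graph}\label{sec:control}

We begin with the usual reduction \cite{Li,MMW}. Put
\[
z=y_d-y(0,0),\qquad K=M^*S,\qquad\mathcal N=\zeta+S^*S,\qquad\bar u=\mathcal N^{-1}S^*z,
\]
and $\|v\|_{\mathcal N}^2=(\mathcal Nv,v)$. Expanding the squares gives
\begin{equation}\label{regret}
J(v,y^0)-J(0,y^0)=\|v-\bar u\|_{\mathcal N}^2-\|\bar u\|_{\mathcal N}^2+2(Kv,y^0).
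\end{equation}
So $\mathcal U=\ker K$, and the unique no-regret control $u$ is the $\mathcal N$-orthogonal projection of $\bar u$ onto $\mathcal U$. By \eqref{Sstar},
\begin{equation}\label{U}
\mathcal U=\mathcal M^\perp,\qquad\mathcal M:=\overline{\operatorname{span}}\{g_{\lambda_n}d_n:n\ge1\}=\overline{\operatorname{ran}K^*}\subset\mathbb U .
\end{equation}
The low-regret control minimizes $\|v-\bar u\|_{\mathcal N}^2+\tau^{-1}\|Kv\|^2$. It is the unique solution of
\begin{equation}\label{low}
\zeta u^\tau+S^*\big(y(u^\tau,0)-y_d+x^\tau\big)=0,\qquad x^\tau:=\tau^{-1}MKu^\tau .
\end{equation}
The distributed multiplier $x^\tau$ is the function $\tau^{-1/2}h^\tau$ of \cite[Theorem 5.7]{MMW}.

\subsection{The threshold}

The following is the main result of the paper.

\begin{theorem}\label{main}
Let $0<\alpha,\gamma<1$.
\begin{enumerate}
\item[(a)] Suppose that $2\alpha+\gamma>2$. For every $i\in\{2,\dots,N\}$ and $\varepsilon\in(0,T)$, the set $\mathcal U$ contains an infinite dimensional space of controls that act only at $b_i$ and only during $(0,\varepsilon)$. For each $f$, the targets for which $u=0$ form a closed affine subspace of $\mathbb Y$ of infinite codimension. For all other targets,
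\[
J(u,y^0)=J(0,y^0)-\|u\|_{\mathcal N}^2<J(0,y^0)\qquad\text{for every }y^0\in\mathbb L^2.
\]
\item[(b)] Suppose that $2\alpha+\gamma\le2$ and that Assumption~\ref{Lip} holds. Then $\mathcal U=\{0\}$, and $u=0$ for all $f,y_d\in\mathbb Y$.
\item[(c)] Suppose that $2\alpha+\gamma\le2$. Fix the $q^i$, Lipschitz if $\alpha\le1/2$. Then $\mathcal U=\{0\}$ for a dense $G_\delta$ set of positive coefficients $(\beta^i)\in\prod_iC[0,b_i]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\kappa=1/(2-\gamma)$, so that $2\alpha+\gamma>2$ if and only if $2\alpha\kappa>1$.

(a) By \eqref{weyl}, $\sum\lambda_n^{-\kappa}<\infty$. By Theorem~\ref{muntz}(b), the functions in $L^2(0,\varepsilon)$ orthogonal to all $g_{\lambda_n}$ form an infinite dimensional space. Extend them by zero and place them in the $i$-th component. By \eqref{U} these controls belong to $\mathcal U$.

Next, $u=0$ if and only if $\bar u$ is $\mathcal N$-orthogonal to $\mathcal U$, that is, $z\perp S\mathcal U$. The space $S\mathcal U$ is infinite dimensional because $S$ is injective. The last formula follows from \eqref{regret} and Pythagoras' theorem.

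(b) Let $v\in\mathcal U$ and $F=(F_{v^2},\dots,F_{v^N})$. By Lemma~\ref{transform}, $F\in\mathcal P_\kappa$. By \eqref{U}, $d_n\cdot F(\lambda_n)=0$ for all $n$. Proposition~\ref{unique} gives $F\equiv0$, and Lemma~\ref{transform} gives $v=0$.

(c) The spaces $\V$ and $\mathbb H$ do not depend on $\beta=(\beta^i)$. By the Lax--Milgram lemma, $L$ and $\A^{-1}$ are norm-continuous in $\beta$. For $0<s<T$ put $\Theta_s(1/\lambda)=\lambda g_\lambda(s)$ and $\Theta_s(0)=0$. Since $0\le\lambda g_\lambda(s)\le e_\lambda(s)$, the function $\Theta_s$ is continuous on $[0,\infty)$ and bounded by $1$. By \eqref{Sstar},
\[
(K^*y^0)(s)=L^*\Theta_s(\A^{-1})Py^0.
\]
Dominated convergence shows that $\beta\mapsto K^*y^0\in\mathbb U$ is continuous.

Let $(v_l)$ be dense in $\mathbb U$. Each function $\beta\mapsto\operatorname{dist}(v_l,\operatorname{ran}K^*)$ is upper semicontinuous, so their common zero set is a $G_\delta$. This is the set where $\mathcal U=\{0\}$. By (b) it contains every Lipschitz $\beta$, so it is dense.
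\end{proof}

\subsection{Characterization of the no-regret control}

Assumption~\ref{Lip} is not needed for the next theorem.

\begin{theorem}\label{opt}
A control $u\in\mathbb U$ is the no-regret control if and only if there is $\eta\in\mathcal M$ such that
\begin{equation}\label{os}
\int_0^Tg_{\lambda_n}(s)\,d_n\cdot u(s)\,ds=0\quad(n\ge1),\qquad\zeta u+S^*\big(y(u,0)-y_d\big)+\eta=0 .
\end{equation}
As $\tau\downarrow0$, we have $u^\tau\to u$ and $S^*x^\tau\to\eta$ strongly in $\mathbb U$. If $\alpha\ge1/2$, the convergence is uniform for $f,y_d$ in bounded subsets of $\mathbb Y$. If $2\alpha+\gamma>2$, then $\eta$ is real analytic on $(0,T)$ for all $f,y_d\in\mathbb Y$.
\end{theorem}

\begin{proof}
By \eqref{U}, system \eqref{os} says that $u\in\mathcal U$ and $\eta=\mathcal N(\bar u-u)\in\mathcal U^\perp$. This characterizes the $\mathcal N$-orthogonal projection of $\bar u$.

The operator $\mathcal T=\mathcal N^{-1}K^*K$ is self-adjoint and nonnegative for the $\mathcal N$-scalar product, and its kernel is $\mathcal U$. By \eqref{low}, $u^\tau=\tau(\tau+\mathcal T)^{-1}\bar u$. By the spectral theorem, the contractions $\tau(\tau+\mathcal T)^{-1}$ converge strongly to the projection onto $\mathcal U$. Hence $u^\tau\to u$ and $S^*x^\tau=\mathcal N(\bar u-u^\tau)\to\eta$. If $\alpha\ge1/2$ and the data are bounded, then $\bar u$ stays in a compact set by Lemma~\ref{S}, so the convergence is uniform.

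Each component of $\eta$ lies in the closed span of the $g_{\lambda_n}$. If $2\alpha+\gamma>2$, Theorem~\ref{muntz}(b) shows that it is analytic on $(0,\varepsilon)$ for every $\varepsilon<T$.
\end{proof}

\begin{remark}
Let $\alpha>1/2$, and let $p$ solve $\D_T^\gamma p+\A p=y(u,0)-y_d$ with $I_T^{1-\gamma}p(T)=0$. Expansion in eigenfunctions gives $S^*(y(u,0)-y_d)=L^*\A p$. By \eqref{green}, the second equation of \eqref{os} becomes
\[
\zeta u^i-\beta^i(b_i)\D^\alpha p^i(\cdot,b_i^-)+\eta^i=0\quad(2\le i\le m),\qquad\zeta u^i+I^{1-\alpha}p^i(\cdot,b_i^-)+\eta^i=0\quad(i>m).
\]
\end{remark}

\subsection{Blow-up of the distributed multipliers}

Let $\mathbb X$ be the closure in $\mathbb Y$ of the space $\operatorname{ran}M$ of free solutions. Every $x^\tau$ belongs to $\mathbb X$.

\begin{theorem}\label{blow}
Let Assumption~\ref{Lip} hold and fix $f\in\mathbb Y$. For all $y_d$ outside a meagre subset of $\mathbb Y$, the multiplier $\eta$ does not belong to $S^*\mathbb X$, and $\|x^\tau\|_{\mathbb Y}\to\infty$ as $\tau\downarrow0$.
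\end{theorem}

\begin{proof}
Every $x\in\mathbb X$ is an orthogonal sum $\sum e_\lambda\chi_\lambda$ over the distinct eigenvalues of $\A$, with $\chi_\lambda\in\ker(\A-\lambda)$. Norms of $e_\lambda$ are taken in $L^2(0,T)$.

\textbf{Step 1.} We show that $S^*x=0$ implies $c_\lambda:=L^*\chi_\lambda=0$ for every $\lambda$. Since $\sum|d_n|^2<\infty$, the Cauchy--Schwarz inequality gives $\sum|c_\lambda|\,\|e_\lambda\|<\infty$. By Lemma~\ref{ML}(b),
\[
\|e_\lambda\|\ge\sqrt{T/2}\;e_\lambda(T/2)\ge1/(C\lambda).
\]
By \eqref{gpm}, the series $\sum c_\lambda\lambda g_\lambda^+$ and $\sum c_\lambda\lambda g_\lambda^-$ converge uniformly to bounded holomorphic functions in $\Re s>T/2$ and $\Re s<T$, respectively. By \eqref{Sstar} they agree on $(T/2,T)$. Together they define a bounded entire function, which tends to $0$ at $+\infty$ and is therefore zero.

Now $g_\lambda^+$ is the Laplace transform of $\varrho_\lambda(r)/(r^\gamma+\lambda)$. Uniqueness of the Laplace transform gives, with $w=r^\gamma>0$,
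\[
\sum_\lambda\frac{c_\lambda\lambda^2}{(w+\lambda)(w^2+2\lambda w\cos\gamma\pi+\lambda^2)}=0 .
\]
Since $\sum|c_\lambda|/\lambda<\infty$, the left side is meromorphic in $\mathbb C$. The quadratic factors have no real zero, so the residue at $w=-\lambda$ gives $c_\lambda=0$.

\textbf{Step 2.} Let $\Pi$ be the orthogonal projection of $\mathbb Y$ onto $\overline{\operatorname{ran}S}$. For $\delta>0$ we construct $x_\delta\in\mathbb X$, orthogonal to $\mathbb X\cap\ker S^*$, such that $\|x_\delta\|\to1$ and $\|\Pi x_\delta\|\to0$ as $\delta\to0$.

Let $\Lambda=\{\lambda_n:d_n\ne0\}$, and choose $\kappa\in(1/2,1)$ with $2\alpha\kappa\le1$. Then $\sum_\Lambda\lambda^{-\kappa}=\infty$, since otherwise $F=(B,0,\dots,0)$, with $B$ from \eqref{B}, would contradict Proposition~\ref{unique}. So $\Lambda$ is infinite and cannot grow geometrically. It therefore contains points $\mu_1<\dots<\mu_N\le(1+\delta)\mu_1$.

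Choose unit vectors $\psi_l\in\ker(\A-\mu_l)$ orthogonal to $\ker(\A-\mu_l)\cap\ker L^*$. The $N$ vectors $L^*\psi_l\in\R^{N-1}$ satisfy a relation $\sum a_lL^*\psi_l=0$ with $\sum a_l^2=1$. Put
\[
x_\delta=\frac1{\|e_{\mu_1}\|}\sum_la_le_{\mu_l}\psi_l,\qquad\tilde x_\delta=\frac{e_{\mu_1}}{\|e_{\mu_1}\|}\sum_la_l\psi_l .
\]
By Step 1, $x_\delta\perp\mathbb X\cap\ker S^*$. We have $0\le e_{\mu_l}\le e_{\mu_1}$, and rescaling time gives $\|e_{\mu_l}\|^2\ge(1+\delta)^{-1/\gamma}\|e_{\mu_1}\|^2$. Hence $\|x_\delta-\tilde x_\delta\|^2\le\delta/\gamma$, while $\|\tilde x_\delta\|=1$.

For $v\in\mathbb U$ let $y_l(t)=((Sv)(t),\psi_l)$, so that $y_l=\mu_lk_{\mu_l}*(L^*\psi_l\cdot v)$. The identity $k_{\mu_1}=k_{\mu_l}+(\mu_l-\mu_1)k_{\mu_1}*k_{\mu_l}$ gives
\[
0=\sum_la_l\,\mu_1k_{\mu_1}*(L^*\psi_l\cdot v)=\sum_la_l\frac{\mu_1}{\mu_l}\big(y_l+(\mu_l-\mu_1)k_{\mu_1}*y_l\big).
\]
Therefore $|(Sv,\tilde x_\delta)|\le\|\sum a_ly_l\|\le2\delta\|Sv\|$. It follows that $\|\Pi x_\delta\|\le2\delta+\sqrt{\delta/\gamma}$.

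\textbf{Step 3.} The multiplier $\eta=\eta(z)$ is a bounded linear function of $z$. Consider the closed subspace $\{(z,x)\in\mathbb Y\times\mathbb X:\eta(z)=S^*x\}$, and suppose that its projection to $\mathbb Y$ is not meagre. By the open mapping theorem, every $z$ then admits such an $x$ with $\|x\|\le C\|z\|$.

Take $z=\Pi x_\delta$. Then $S^*z=S^*x_\delta\in\mathcal M$, so \eqref{os} holds with $u=0$ and $\eta=S^*x_\delta$. Thus $x_\delta-x\in\mathbb X\cap\ker S^*$, and
\[
\|x_\delta\|^2=(x_\delta,x)\le C\|x_\delta\|\,\|\Pi x_\delta\|.
\]
This contradicts Step 2 for small $\delta$, and proves the first assertion.

Finally, suppose that $x^\tau$ is bounded along a sequence $\tau\downarrow0$. A weak limit point $x\in\mathbb X$ then satisfies $S^*x=\eta$ by Theorem~\ref{opt}. So the second assertion follows from the first.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Under Assumption~\ref{Lip}, a nonzero no-regret control exists for some target if and only if $2\alpha+\gamma>2$. The threshold does not depend on the horizon, on the lengths or number of the edges, or on the choice between Dirichlet and Neumann controls. On and below the critical line, every nonzero control does arbitrarily worse than the zero control for some initial datum, and the low-regret controls tend to zero.

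Two questions are left open. For $2\alpha+\gamma\le2$ we proved $\mathcal U=\{0\}$ for Lipschitz and for generic continuous $\beta^i$, with Lipschitz $q^i$ when $\alpha\le1/2$. We do not know whether it holds for all continuous $\beta^i$ and all bounded $q^i$. The regularity enters only through Proposition~\ref{edge}. We also have not determined the rate at which $u^\tau$ converges to $u$.

\end{document}
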